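# Terminating series for the periodic steady state of queues with Erlang arrivals and service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stable single server queue with $k$ Erlang arrival phases and $m$ Erlang service phases, whose phase rates are positive functions of period one. Margolius expressed its periodic steady state as an infinite series of geometric terms. We ask when this series terminates. It does so exactly when the queue length has a rational generating function at a single instant, and it always does so when the two rates are proportional. For $m=1$ the series terminates for a dense set of continuous rates. In fact, for Lipschitz rates, every sufficiently long truncation of the coefficient sequence is the full coefficient sequence of a nearby queue. We give an $M_t/M_t/1$ queue, overloaded during part of each period, whose steady state is an elementary three-term formula. For $m\ge4$, in contrast, the series terminates only for proportional rates. The same holds for $m=2$ and $m=3$, provided that arrivals are Poisson or that at least one of the two mean rates is not an algebraic multiple of $\pi$.

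## 1 Introduction

This paper concerns finite formulas for the $E_k/E_m/1$ queue with periodic rates. A customer passes through $k$ arrival phases, each completed at rate $\lambda(t)$, and then needs $m$ service phases, each completed at rate $\mu(t)$. We assume throughout that both rates are positive, have period one, and are integrable over a period. Their means are $\bar\lambda$ and $\bar\mu$, and we assume the stability condition

$$m\bar\lambda<k\bar\mu. \tag{1}$$

With constant rates, the stationary distribution is a finite combination of geometric sequences. This is an instance of the matrix-geometric form of Neuts [15]. The same distribution is the steady state when the rates are *proportional*, that is, when $\lambda/\bar\lambda=\mu/\bar\mu$ almost everywhere, because a change of clock then makes both rates constant.

For other periodic rates the known solutions are less explicit. Harrison and Lemoine [6] and Breuer [3] establish periodic limiting regimes. Margolius describes the periodic distribution of a quasi-birth-death process by integral equations [10] and by analogues of the matrices $R$ and $G$ [11], and finds its asymptotics in the level [12, 13]. Knessl and Yang [7] solve an $M_t/M_t/1$ queue exactly for a special traffic intensity, which is not periodic.

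The closest work is Margolius [14]. There the periodic distribution of the $E_k/E_m/1$ queue is written as a series with $m$ geometric terms for each integer $n$. The coefficients are integrals of boundary probabilities that must be found numerically. In the examples of [14], very few terms give an accurate answer. This suggests asking whether finitely many terms can give the *exact* answer when the rates are not proportional. We know of no earlier example of this, and of no earlier result excluding it.

The answer depends on the service distribution. With exponential service, such rates are dense among continuous rates, for every $k$. With $m\ge2$ service phases there are none, apart from one case that we do not settle: $m\in\{2,3\}$, $k\ge2$, and both $\bar\lambda/\pi$ and $\bar\mu/\pi$ algebraic.

Our construction for $m=1$ chooses a solution first and reads off the rates from one of its level curves. This idea comes from the method of images for Brownian boundary crossing; see Daniels [4] and Lerche [8]. The density result resembles the density of finite-gap potentials for Hill's equation [9]. For $m\ge2$ we factor exponential sums as Laurent polynomials, an idea that goes back to Ritt [17]. Bourgain and Rudnick [2] use a related approach for curves on which eigenfunctions of a torus vanish.

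Section 2 reviews the characteristic roots. Section 3 sets up the queue and writes the series in the form we need. Section 4 gives criteria for termination. Section 5 treats exponential service, and Section 6 treats two or more service phases. Section 7 gives the waiting time distribution.

## 2 Review of the characteristic roots

For $n\in\mathbb Z$, consider the pairs $r=(\alpha,\beta)\in\mathbb C^2$ satisfying

$$\alpha^k\beta^m=1,\qquad \bar\lambda(\alpha-1)+\bar\mu(\beta-1)=2\pi i n. \tag{2}$$

Let $R_n$ be the set of solutions with $|\beta|<1$, and let $R=\bigcup_nR_n$. Put $\chi_r=\alpha^k=\beta^{-m}$. In [14], $\alpha$ and $\beta$ are written $\chi^{1/k}$ and $\chi^{-1/m}$. We recall the arguments of [14] that count the roots and show that they are simple. They do not need $k$ and $m$ to be relatively prime.

The values of $\beta$ in (2) are the zeros of

$$Q_n(\beta)=\alpha_n(\beta)^k\beta^m-1,\qquad \alpha_n(\beta)=1+\frac{2\pi i n+\bar\mu(1-\beta)}{\bar\lambda}.$$

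On a circle $|\beta|=\rho$ with $\rho$ slightly below one, (1) gives

$$|\alpha_n(\beta)^k\beta^m|\ge\bigl(1+\bar\mu(1-\rho)/\bar\lambda\bigr)^k\rho^m>1.$$

Since $\alpha_n$ has no zero in the unit disc, Rouché's theorem shows that $Q_n$ has $m$ zeros in the open unit disc.

At any zero of $Q_n$,

$$Q_n'(\beta)=\frac m\beta-\frac{k\bar\mu}{\bar\lambda\alpha}. \tag{3}$$

If this vanished, then $\bar\lambda\alpha/k=\bar\mu\beta/m=(\bar\lambda+\bar\mu+2\pi in)/(k+m)$. The inequality of arithmetic and geometric means, which is strict by (1), would then give $|\alpha^k\beta^m|>1$. Hence all zeros are simple, and $R_n$ has $m$ elements.

For $r\in R_n$, equation (2) also gives

$$1<\operatorname{Re}\alpha<1+2\bar\mu/\bar\lambda,\qquad \alpha=2\pi in/\bar\lambda+O(1),\qquad \beta\to0\ \text{ as }|n|\to\infty. \tag{4}$$

We use two systems of coordinates in the plane: $(x,y)$, and

$$\theta=x/\bar\lambda,\qquad \phi=y-\bar\mu x/\bar\lambda.$$

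To a solution $r$ of (2) we attach the function

$$E_r(x,y)=e^{(\alpha-1)x+(\beta-1)y}=e^{2\pi in\theta+(\beta-1)\phi}. \tag{5}$$

Fix antiderivatives $\Lambda$ of $\lambda$ and $M$ of $\mu$. The *rate path* is the curve $\Gamma(t)=(\Lambda(t),M(t))$, and we write $\theta(t),\phi(t)$ for its coordinates in the second system. The function $\phi(t)$ is continuous and periodic. It is constant exactly when the rates are proportional.

## 3 The $E_k/E_m/1$ queue and its series

The series derived in this section is that of [14]. We obtain it by a different route, because we need the function of two variables that lies behind it.

Let $K(t)\in\{0,\dots,k-1\}$ be the arrival phase, and let $N(t)$ be the number of service phases still owed to the customers present. The queue length is $X(t)=\lceil N(t)/m\rceil$.

At integer times, $(K,N)$ is an irreducible aperiodic Markov chain. Each arrival phase raises $kN+mK$ by $m$, and each service phase lowers it by $k$. The mean change over a period therefore tends to $m\bar\lambda-k\bar\mu<0$ as $N\to\infty$. By Foster's criterion there is a unique periodic steady state, and it gives positive probability to every state. All probabilities below refer to it. The phase $K(t)$ is a Markov chain on a cycle, so it is uniformly distributed.

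For $0\le b<k$ and $v\ge0$, define

$$u_{b,v}(t)=k\,P\{K(t)=k-1-b,\ N(t)+m>v\}.$$

For $v\ge m$, set $u_{k,v}=u_{0,v-m}$. Summing the forward equations gives, for $0\le b<k$,

$$
\begin{aligned}
u_{b,v}&=1 &&(v<m),\\
\dot u_{b,v}&=\lambda\,(u_{b+1,v}-u_{b,v})+\mu\,(u_{b,v+1}-u_{b,v}) &&(v\ge m).
\end{aligned}\tag{6}
$$

We extend these probabilities from the rate path to the whole plane by setting

$$U_{b,v}(x,y)=\sum_{j=0}^\infty u_{b,v+j}(t)\,e^{-(y-M(t))}\frac{(y-M(t))^j}{j!},\qquad t=\Lambda^{-1}(x). \tag{7}$$

Each $U_{b,v}$ is continuous, is entire in $y$, and has period one in $\theta$ when $\phi$ is fixed. Also $U_{b,v}(\Gamma(t))=u_{b,v}(t)$. We write

$$F=U_{0,0}.$$

These functions satisfy

$$(1+\partial_y)U_{b,v}=U_{b,v+1},\qquad\qquad (1+\partial_x)U_{b,v}=U_{b+1,v}\quad(b<k,\ v\ge m). \tag{8}$$

The first identity follows by termwise differentiation. For the second, (6) and the first identity give

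$$\frac d{dt}U_{b,v}(\Lambda(t),y)=\lambda(t)\,(U_{b+1,v}-U_{b,v})(\Lambda(t),y).$$

We integrate this and substitute $x=\Lambda(t)$. In particular, $U_{b,v}$ is continuously differentiable when $b<k$ and $v\ge m$.

Fix $n$. Let $g(\phi)=\int_0^1F\,e^{-2\pi in\theta}\,d\theta$ and $B=1+d/d\phi$. On $n$th Fourier coefficients, $1+\partial_y$ acts as $B$ and $1+\partial_x$ acts as $\alpha_n(B)$. Since $U_{k,m}=F$, (8) yields $Q_n(B)g=0$. The zeros of $Q_n$ are simple, so

$$g(\phi)=\sum_r c_r e^{(\beta-1)\phi},$$

where $r$ runs over the solutions of (2) for this $n$.

To estimate $c_r$, let $\phi^*=\max_t\phi(t)$. On the line $\phi=\phi^*$ the weights in (7) are Poisson probabilities, so $0\le U_{0,v}\le u_{0,v}(t)$ there. Consequently $|B^vg(\phi^*)|\le1$, and $B^vg(\phi^*)\to0$ as $v\to\infty$. With $\widetilde Q(z)=Q_n(z)/(z-\beta)$, we have

$$\bigl(\widetilde Q(B)B^vg\bigr)(\phi^*)=c_r\,e^{(\beta-1)\phi^*}Q_n'(\beta)\,\beta^v.$$

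Letting $v\to\infty$ shows that $c_r=0$ unless $|\beta|<1$. When $|\beta|<1$, the coefficients of $\widetilde Q$ are $O(|n|^k)$, while $|Q_n'(\beta)|\to\infty$ by (3) and (4). Taking $v=0$ gives

$$c_r=O(|n|^k),\qquad r\in R_n. \tag{9}$$

By (8), the $n$th Fourier coefficient of $U_{b,v}$, for $v\ge m$, is $\sum_{r\in R_n}c_r\alpha^b\beta^ve^{(\beta-1)\phi}$. A continuously differentiable periodic function is the sum of its Fourier series. Evaluating on the rate path, we obtain

$$u_{b,v}(t)=\sum_{n=-\infty}^{\infty}\sum_{r\in R_n}c_r\,\alpha^b\beta^v\,E_r(\Gamma(t)),\qquad b<k,\ v\ge m. \tag{10}$$

Differencing in $v$ gives the series of [14], with $c_r(1-\beta)E_r(\Gamma(t))/(k\alpha\beta)$ in the role of the function called $f(\chi,t)$ there. Since $X\ge j$ means $N+m>mj$, we also have

$$P\{X(t)\ge j\}=\sum_{n=-\infty}^{\infty}\sum_{r\in R_n}c_r\,\frac{\alpha^k-1}{k(\alpha-1)}\,E_r(\Gamma(t))\,\chi_r^{-j},\qquad j\ge1. \tag{11}$$

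We say that the series *terminates* if only finitely many $c_r$ are nonzero. A different choice of antiderivatives multiplies each $c_r$ by a nonzero constant, so it does not affect this property. For proportional rates, $u_{b,v}(t)$ and $\phi(t)$ are constant. Then $F$ does not depend on $\theta$, and only the terms with $n=0$ remain.

## 4 Singularity analysis and criteria for termination

If the series terminates, (11) shows that the generating function of $X(t)$ is rational for every $t$. We show that rationality at a single time implies termination.

Fix $t$, and let $a_r$ be the factor multiplying $\chi_r^{-j}$ in (11). Since $|\alpha|>1$, it vanishes only when $c_r$ does. By (4), (5) and (9), $a_r=O(|n|^{2k-1})$, while $|\chi_r|$ has order $|n|^k$. Hence $\sum_r|a_r\chi_r^{-3}|<\infty$, and

$$\sum_{j\ge3}P\{X(t)\ge j\}\,z^{j-3}=\sum_{r\in R}\frac{a_r\chi_r^{-3}}{1-z/\chi_r}.$$

The right side is meromorphic in the plane. It has a pole at $\chi_r$ whenever $c_r\ne0$ and no other element of $R$ gives the same value of $\chi$.

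Suppose that $\chi_r=\chi_{r'}$, where $r\in R_n$, $r'=(\alpha',\beta')\in R$, and $|n|$ is large. Then $\alpha'/\alpha$ is a $k$th root of unity. By (4) it is close to $\pm1$, so it equals $\pm1$. Both real parts are positive, so $\alpha'=\alpha$. Now (2) gives $\bar\mu(\beta-\beta')\in2\pi i\mathbb Z$. Since $\beta$ and $\beta'$ are small, $r=r'$. Thus infinitely many nonzero coefficients produce infinitely many poles, and the generating function is not rational.

Next we express termination as a property of the rate path. If the series terminates, then $F$ equals the finite sum $\sum c_rE_r$. By (6) and (8), $(1+\partial_y)^vF=1$ on $\Gamma$ for $0\le v<m$. Equivalently,

$$\partial_y^{\,v}(1-F)=0\quad\text{on }\Gamma,\qquad 0\le v<m. \tag{12}$$

Conversely, suppose that some finite sum $\widetilde F=\sum_{r\in R}\tilde c_rE_r$ satisfies (12). Define $\tilde u_{b,v}=1$ for $v<m$, and define $\tilde u_{b,v}$ for $v\ge m$ by (10) with coefficients $\tilde c_r$. By (12), the formula in (10) also holds for $b=0$ and $v<m$. Together with $\alpha^k\beta^v=\beta^{v-m}$, this shows that $\tilde u$ is a periodic solution of (6).

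The differences $(\tilde u_{b,w+m-1}-\tilde u_{b,w+m})/k$, $w\ge0$, then form an absolutely summable periodic solution of the forward equations, with total sum one. The generator has norm at most $2(\lambda(t)+\mu(t))$ on $\ell^1$, so this solution is propagated by the transition matrices. Its value at time zero is therefore a summable invariant vector of the ergodic chain observed at integer times. It must be the stationary distribution. Hence $\tilde u=u$, and substitution in (7) gives $F=\widetilde F$.

We have proved the following.

**Theorem 1.** *For all $k$ and $m$, the following are equivalent.*

1. *The series terminates.*
2. *The generating function of $X(t)$ is rational for every $t$.*
3. *The generating function of $X(t)$ is rational for some $t$.*
4. *Some finite linear combination of the functions $E_r$, $r\in R$, satisfies (12).*

*The combination in statement 4 is then $F$, and its coefficients are those of (10) and (11).*

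When $m=1$, condition (12) asks only that the rate path be a level curve of a finite exponential sum. When $m\ge2$, it asks for a multiple zero along the whole path.

## 5 Exponential service

Let $m=1$, and suppose that $\lambda$ and $\mu$ are continuous. Each $R_n$ has a single element $r_n$, and $r_{-n}$ is the complex conjugate of $r_n$. We write $E_n$ and $c_n$ for $E_{r_n}$ and $c_{r_n}$.

The rate path is the graph $\phi=h(\theta)$ of a continuously differentiable function of period one, and

$$\mu(t)=\frac{\lambda(t)}{\bar\lambda}\bigl(\bar\mu+h'(\theta(t))\bigr).$$

On this graph $F=1$, and

$$\partial_\phi F=u_{0,1}-u_{0,0}=-k\,P\{K(t)=k-1,\ N(t)=0\}<0.$$

By compactness, $\partial_\phi F$ is negative and bounded away from zero on some band $|\phi-h(\theta)|\le\eta$.

The function $\Lambda^{-1}$ is continuously differentiable. By (6), the derivatives $\dot u_{0,v}$ are continuous and bounded uniformly in $v$. So (7) shows that $F$ is continuously differentiable. If the rates are Lipschitz, then the $\dot u_{0,v}$ are Lipschitz uniformly in $v$, and the first derivatives of $F$ are Lipschitz on each strip $|\phi|\le C$.

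Let $\widetilde F$ be a real-valued finite combination of the $E_n$ that is close to $F$ in the $C^1$ norm on the band. It is strictly decreasing in $\phi$ there, exceeds one on the lower edge, and is less than one on the upper edge. Its level set $\widetilde F=1$ in the band is therefore the graph of a periodic function $\tilde h$, with

$$\tilde h'=-\partial_\theta\widetilde F/\partial_\phi\widetilde F.$$

As $\widetilde F\to F$ in $C^1$, we have $\tilde h\to h$ in $C^1$. For Lipschitz rates, $\|\tilde h-h\|_{C^1}=O(\|\widetilde F-F\|_{C^1})$. Define

$$\widetilde M(t)=\bar\mu\,\theta(t)+\tilde h(\theta(t)),\qquad \tilde\mu(t)=\widetilde M'(t)=\frac{\lambda(t)}{\bar\lambda}\bigl(\bar\mu+\tilde h'(\theta(t))\bigr).$$

The rate $\tilde\mu$ is continuous and periodic with mean $\bar\mu$. It is uniformly close to $\mu$, and hence positive. The means have not changed, so neither have the roots. By Theorem 1, the queue with rates $\lambda,\tilde\mu$ has a terminating series, whose coefficients are those of $\widetilde F$.

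We apply this construction in three ways.

First, take for $\widetilde F$ the Fejér means $\sum_{|n|\le q}\bigl(1-\frac{|n|}{q+1}\bigr)c_nE_n$. Fejér's theorem, applied to $F$ and to its first derivatives, shows that they converge to $F$ in $C^1$ on each strip.

Second, for Lipschitz rates, take the partial sums $\sum_{|n|\le q}c_nE_n$. The $q$th Fourier partial sum of a periodic function with Lipschitz constant $L$ has uniform error $O(Lq^{-1}\log q)$ [18]. So these sums converge in $C^1$ on each strip at the rate $q^{-1}\log q$.

Third, start from the proportional rates with $M=\bar\mu\Lambda/\bar\lambda$. Then $F=E_0$, and we may add any sufficiently small real combination of $E_{\pm1},\dots,E_{\pm q}$.

These give the three parts of the next theorem.

**Theorem 2.** *Let $m=1$, let $k$ be arbitrary, and let $\lambda$ and $\mu$ be continuous.*

(a) *For all large $q$ there is a positive continuous periodic rate $\mu_q$ with mean $\bar\mu$ such that the series for $\lambda,\mu_q$ has only terms with $|n|\le q$. These rates satisfy $\mu_q\to\mu$ uniformly.*

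(b) *If $\lambda$ and $\mu$ are Lipschitz, then $\mu_q$ and its antiderivative can be chosen so that the coefficients with $|n|\le q$ are exactly those of the original queue, and*
$$\|\mu_q-\mu\|_\infty=O(q^{-1}\log q).$$

(c) *Fix $\lambda$, $\bar\mu$ and $q$. Any sufficiently small complex numbers $c_1,\dots,c_q$, together with $c_0=1$, $c_{-n}=\overline{c_n}$, and $c_n=0$ for $|n|>q$, are the coefficients of a queue with a positive continuous periodic service rate of mean $\bar\mu$. The rates are not proportional unless $c_1=\dots=c_q=0$.*

One may instead keep $\mu$ and perturb $\lambda$, by traversing the new path so that its second coordinate is $M(t)$. In particular, terminating series are also dense among queues with a continuous periodic arrival rate and a given constant service rate.

To illustrate, take $k=m=1$, $\bar\lambda=8\pi$ and $\bar\mu=10\pi$. Substitution in (2) shows that

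$$r_0=\Bigl(\frac54,\frac45\Bigr),\qquad r_1=\Bigl(\frac{3+i}2,\frac{3-i}5\Bigr).$$

For $0<\varepsilon\le3/4$, let $Z(t)=1+\sqrt{1+\varepsilon\cos2\pi t}$, and set

$$\Lambda(t)=8\pi t+4\log Z(t),\qquad M(t)=10\pi t+10\log Z(t).$$

The corresponding rates are

$$\lambda(t)=8\pi-\frac{4\pi\varepsilon\sin2\pi t}{Z(t)(Z(t)-1)},\qquad \mu(t)=10\pi-\frac{10\pi\varepsilon\sin2\pi t}{Z(t)(Z(t)-1)}. \tag{13}$$

They are positive, because $Z(Z-1)\ge3/4$, with equality possible only where the sine vanishes. From (5),

$$E_0(\Gamma(t))=Z(t)^{-1},\qquad E_1(\Gamma(t))=e^{2\pi it}Z(t)^{-2}.$$

Since $Z^2=2Z+\varepsilon\cos2\pi t$, the sum $2E_0+\frac\varepsilon2(E_1+E_{-1})$ equals one on $\Gamma$. By Theorem 1, the periodic steady state of this $M_t/M_t/1$ queue is

$$P\{X(t)\ge j\}=\frac2{Z(t)}\Bigl(\frac45\Bigr)^j+\frac{\varepsilon}{Z(t)^2}\operatorname{Re}\Bigl[e^{2\pi it}\Bigl(\frac{3-i}5\Bigr)^j\Bigr],\qquad j\ge0. \tag{14}$$

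For $\varepsilon=3/4$ we have $\lambda(1/4)=13\pi/2$ and $\mu(1/4)=25\pi/4$. This queue is therefore overloaded during part of every period.

## 6 Two or more service phases

The aim of this section is the following result.

**Theorem 3.** *Let $m\ge2$, and assume at least one of the following:*

- *$m\ge4$;*
- *$k=1$;*
- *at least one of $\bar\lambda/\pi$ and $\bar\mu/\pi$ is transcendental.*

*Then the series terminates if and only if the rates are proportional.*

The third condition holds, for example, whenever one of the mean rates is rational. By Theorem 1, under any of these conditions a queue with non-proportional rates has no instant at which its length is matrix-geometric of finite order.

Proportional rates were dealt with in Section 3. Suppose that the series terminates and that the rates are not proportional. Put $\Psi=1-F$. Let $S$ consist of $(1,1)$ and the roots $r$ with $c_r\ne0$, so that $\Psi$ is a combination of the $E_r$, $r\in S$, with nonzero coefficients. Every point of $S$ satisfies (2) for some $n$, and has $|\beta|\le1$.

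By (5), $\Psi\to1$ as $\phi\to+\infty$, uniformly in real $\theta$. Therefore

$$\Psi\text{ does not vanish identically on any line of }\mathbb R^2\text{ along which }\phi\text{ is nonconstant.} \tag{15}$$

We reach a contradiction by showing that

(a) $\Psi$ has a factor of multiplicity at least $m$;

(b) this factor produces three lines, each containing at least $m+1$ points of $S$;

(c) the solutions of (2) admit no such lines.

### 6.1 A repeated factor

Choose a basis $\eta_1,\dots,\eta_d$ of the additive group generated by the numbers $\beta-1$, $(\alpha,\beta)\in S$. Put $\zeta=e^{2\pi i\theta}$ and $w_j=e^{\eta_j\phi}$. Each Laurent monomial in $\zeta,w_1,\dots,w_d$ is a function $e^{\gamma x+\delta y}$, and we call $(\gamma,\delta)\in\mathbb C^2$ its *frequency*. Distinct monomials have distinct frequencies, so they are linearly independent. We may thus regard

$$\mathcal A=\mathbb C[\zeta^{\pm1},w_1^{\pm1},\dots,w_d^{\pm1}]$$

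as a ring of entire functions. It is a unique factorization domain, it is preserved by $\partial_y$, and it contains $\Psi$.

For nonzero $Y\in\mathcal A$, the Newton polytope $\Delta(Y)\subset\mathbb R^{d+1}$ is the convex hull of the exponent vectors of $Y$. We use Ostrowski's identity $\Delta(Y_1Y_2)=\Delta(Y_1)+\Delta(Y_2)$ [16].

The function $\Psi$ vanishes on $\Gamma$, and $\phi(t)$ takes uncountably many values. Hence some irreducible factor $G$ of $\Psi$ vanishes on a subset $\Gamma_0$ of the path on which $\phi$ takes uncountably many values.

*Every $Y\in\mathcal A$ that vanishes on $\Gamma_0$ is divisible by $G$.* Otherwise, by Gauss's lemma, $G$ and $Y$ are relatively prime in the principal ideal domain $\mathbb C(w_1,\dots,w_d)[\zeta^{\pm1}]$. Clearing denominators in a Bézout identity gives $A_1,A_2\in\mathcal A$ such that $A_1G+A_2Y$ is nonzero and does not involve $\zeta$. This is a nonzero entire function of $\phi$ alone with uncountably many zeros, which is impossible.

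*The frequencies of $G$ do not lie on one complex affine line.* Otherwise

$$G=e^{\gamma_0x+\delta_0y}\,g_0(\gamma x+\delta y)$$

for a nonzero entire function $g_0$. Since $g_0$ has only countably many zeros, two points of $\Gamma_0$ with different values of $\phi$ have the same value of $\gamma x+\delta y$. Then $G$ vanishes on the real line through these points, contrary to (15).

It follows that $G$ does not divide $\partial_yG$. Indeed, every monomial of $\partial_yG$ occurs in $G$, so by Ostrowski's identity the quotient would be a constant. All frequencies of $G$ would then have the same second coordinate, which we have just excluded.

Write $\Psi=G^pH_0$, where $G$ does not divide $H_0$. Then

$$\partial_y^{\,p}\Psi\equiv p!\,(\partial_yG)^pH_0\not\equiv0\pmod G.$$

On the other hand, (12) shows that $G$ divides $\partial_y^{\,v}\Psi$ for every $v<m$. So $p\ge m$, and

$$\Psi=G^mH,\qquad H\in\mathcal A. \tag{16}$$

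### 6.2 Three lines of roots

The map from exponent vectors to frequencies is an injective homomorphism $\mathbb Z^{d+1}\to\mathbb C^2$. Extend it to a real-linear map $\omega:\mathbb R^{d+1}\to\mathbb C^2$.

Fix a vertex of $\Delta(G)$. The edge vectors at this vertex have nonzero images under $\omega$, and they span the direction space of $\Delta(G)$. By Section 6.1, their images are not all proportional over $\mathbb C$. Any two edges at a vertex of a polytope are joined by a chain of such edges in which consecutive ones lie in a common two-dimensional face, because the graph of the vertex figure is connected. Hence $\Delta(G)$ has a two-dimensional face $\Delta'$ with two edge vectors whose images are linearly independent over $\mathbb C$. Let $V$ be the direction plane of $\Delta'$.

The linear functionals whose maximum on $\Delta(G)$ is attained exactly on $\Delta'$ form a nonempty open subset of the annihilator of $V$. Choose one of them, $\ell$, that separates every pair of exponent vectors of $\Psi$ whose difference is not in $V$. This excludes only finitely many proper subspaces.

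For $Y\in\mathcal A$, let $Y_\ell$ be the sum of the terms of $Y$ on which $\ell$ is greatest. This operation respects products, so (16) gives

$$\Psi_\ell=G_\ell^mH_\ell.$$

The Newton polytope $\Pi$ of $\Psi_\ell$ lies in a translate of $V$ and has $m\Delta'$ as a summand. It is therefore a convex polygon.

Choose three sides of $\Delta'$, and repeat the operation with the outer normal of each. This selects three distinct sides of $\Pi$. On each of them, after division by monomials, we obtain an identity

$$\psi(z)=g_1(z)^m\,h_1(z)$$

between Laurent polynomials in a single monomial $z$. The terms of $\psi$ correspond to the terms of $\Psi$ on that side. The polynomial $g_1$ has at least two terms, so it has a zero $z_0\ne0$. Thus $\psi$ has a zero of multiplicity at least $m$ at $z_0$.

Such a polynomial has at least $m+1$ terms. This is Hajós's lemma [5]: if it had $p\le m$ terms, the equations $(z\,d/dz)^v\psi(z_0)=0$ for $0\le v<p$ would form a nonsingular Vandermonde system for their values at $z_0$.

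Apply $\omega$ to the three sides and translate by $(1,1)$. We obtain three lines in $\mathbb C^2$ with the following properties.

- **(L1)** Each line has a parametrization $(\alpha_s,\beta_s)=(\alpha_0+s\gamma,\ \beta_0+s\delta)$, with $(\gamma,\delta)\ne(0,0)$, such that $(\alpha_s,\beta_s)\in S$ for at least $m+1$ integers $s$.
- **(L2)** As complex lines, the three have no common point in the projective plane $\mathbb P^2(\mathbb C)$. In particular they are distinct.

To see (L2), note that three side lines of a convex polygon are neither concurrent nor all parallel. So the determinant of their equations is nonzero. This persists after complexification, and $\omega|_V$ complexifies to an isomorphism onto $\mathbb C^2$.

### 6.3 Excluding the lines

**The case $m\ge4$.** On one of the lines, put $\rho_1(s)=|\alpha_s|^2$ and $\rho_2(s)=|\beta_s|^2$ for real $s$. These are nonzero, nonnegative polynomials of degree at most two, and they are not both constant. We have

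$$(\rho_1^k\rho_2^m)'=\rho_1^{k-1}\rho_2^{m-1}\,(k\rho_1'\rho_2+m\rho_1\rho_2').$$

The last factor is a nonzero polynomial of degree at most three. It also vanishes at every real zero of $\rho_1$ or $\rho_2$, since those zeros are double. So $\rho_1^k\rho_2^m$ has at most three real critical points. By Rolle's theorem it takes the value one at most four times. But (L1) and (2) require at least $m+1\ge5$ such points.

**The case $k=1$.** Here $\alpha=\beta^{-m}$ on $S$, so distinct points of $S$ have distinct values of $\beta$. Each line therefore has an equation $\alpha=C_1\beta+C_2$. Take $m+1$ points of $S$ on it, with second coordinates $\beta^{(1)},\dots,\beta^{(m+1)}$. Their reciprocals are all the zeros of $z^{m+1}-C_2z-C_1$. Since $m\ge2$,

$$\sum_{j=1}^{m+1}1/\beta^{(j)}=0.$$

By (L1), the $\beta^{(j)}$ lie on a real line in $\mathbb C$. If that line missed the origin, they would lie in an open half-plane bounded by a line through the origin. Their reciprocals would also lie in such a half-plane, and could not sum to zero. Hence $\beta^{(j)}=\xi_je^{i\vartheta}$ for a fixed angle $\vartheta$ and distinct real $\xi_j\in[-1,1]$.

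Taking real parts in (2) shows that every $\xi_j$ is a zero of

$$(\bar\lambda+\bar\mu)\xi^m-\bar\mu(\cos\vartheta)\,\xi^{m+1}-\bar\lambda\cos m\vartheta.$$

If $|\cos\vartheta|<1$, the first term strictly dominates the other two on $|\xi|=1$. Rouché's theorem then allows only $m$ zeros in the closed unit disc. So $|\cos\vartheta|=1$, and the $m+1$ points are real. By (2) they have $n=0$. Thus each of the three lines is the line $\bar\lambda(\alpha-1)+\bar\mu(\beta-1)=0$, contrary to (L2).

**The transcendental case.** Put $\lambda_0=\bar\lambda/\pi$ and $\mu_0=\bar\mu/\pi$. One of them is transcendental, so it belongs to a transcendence basis of $\mathbb C$ over $\mathbb Q$. Differentiation with respect to it extends to a derivation $D$ of the field $\mathbb C$. Then $(D\lambda_0,D\mu_0)\ne(0,0)$, and $D$ vanishes on algebraic numbers.

Consider one of the three lines. The polynomials $\alpha_s$ and $\beta_s$ in $s$ are linearly independent. Otherwise $\beta_s$ would be a constant multiple of $\alpha_s$, and by (2) the nonconstant quadratic $|\alpha_s|^2$ would take one value three times.

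Write $D\alpha_s=D\alpha_0+sD\gamma$ and $D\beta_s=D\beta_0+sD\delta$. For integer $s$ these are the values of $D$ at $\alpha_s$ and $\beta_s$. Applying $D$ to $\alpha^k\beta^m=1$ shows that

$$k\beta_s\,D\alpha_s+m\alpha_s\,D\beta_s=0$$

at $m+1\ge3$ values of $s$. The left side has degree at most two, so it vanishes identically. Expand $D\alpha_s$ and $D\beta_s$ in the basis $\alpha_s,\beta_s$. Since $\alpha_s^2,\alpha_s\beta_s,\beta_s^2$ are linearly independent, we find

$$D\alpha_s=m\kappa\,\alpha_s,\qquad D\beta_s=-k\kappa\,\beta_s$$

for a constant $\kappa$, which may depend on the line.

Now apply $D$ to the second equation of (2), written as $\lambda_0(\alpha-1)+\mu_0(\beta-1)=2in$. The points of $S$ given by (L1), and hence all points of the line, satisfy

$$(D\lambda_0+m\kappa\lambda_0)\,\alpha+(D\mu_0-k\kappa\mu_0)\,\beta=D\lambda_0+D\mu_0. \tag{17}$$

The coefficients of $\alpha$ and $\beta$ cannot both vanish. If they did, the right side would vanish too, and adding the two coefficients would give $\kappa(m\lambda_0-k\mu_0)=0$. By (1) this forces $\kappa=0$, and then $D\lambda_0=D\mu_0=0$. So (17) is an equation of the line.

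Finally, put

$$\sigma=D\lambda_0+D\mu_0,\qquad \tau=\frac{k\,D\lambda_0}{\lambda_0}+\frac{m\,D\mu_0}{\mu_0}.$$

These are not both zero, because $k/\lambda_0\ne m/\mu_0$. The projective point

$$\bigl(k\sigma/\lambda_0\ :\ m\sigma/\mu_0\ :\ \tau\bigr)$$

satisfies the homogeneous form of (17) for every value of $\kappa$. It lies on all three lines, contrary to (L2). This completes the proof of Theorem 3. ∎

### 6.4 Sinusoidal and piecewise constant rates

For the two most common families of rates, the answer needs no condition on $k$, $m$ or the means beyond stability. Suppose again that the series terminates and that the rates are not proportional.

If the rates are piecewise constant, then $\Gamma$ contains a segment along which $\phi$ is nonconstant. The entire function $\Psi$ vanishes on this segment, and hence on the whole line containing it. This contradicts (15).

Suppose instead that both rates extend to entire functions of $t$, as trigonometric polynomials do. Borel's theorem [1] states that if $f_1,\dots,f_p$ are entire and no difference $f_i-f_j$ with $i\ne j$ is constant, then $e^{f_1},\dots,e^{f_p}$ are linearly independent over $\mathbb C$. Apply it to the identity $\Psi(\Gamma(t))=0$. There must be distinct points $(\alpha,\beta)$ and $(\alpha',\beta')$ of $S$ with

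$$(\alpha-\alpha')\lambda(t)+(\beta-\beta')\mu(t)=0\quad\text{for all }t.$$

This makes the rates proportional, again a contradiction.

**Proposition 4.** *For all $k$ and $m$, if the rates are both piecewise constant or both trigonometric polynomials, then the series terminates if and only if they are proportional.*

So the exactly solvable non-proportional rates of Theorem 2, although dense, lie outside both families.

## 7 Waiting time distribution

The function $F$ has a direct meaning under first-come first-served. A customer arriving at time $t$ finds the queue distributed as it is conditionally on $K(t)=k-1$. The number of phases to be completed before that customer leaves therefore exceeds $v$ with probability $u_{0,v}(t)$. Let $W(t)$ be the waiting time including service. Conditioning on the Poisson number of potential service phases in $(t,t+s]$ and using (7), we obtain

$$P\{W(t)>s\}=F\bigl(\Lambda(t),M(t+s)\bigr),\qquad s\ge0.$$

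This is a finite sum whenever the series terminates. For the rates (13), with $\nu=M(t+s)-M(t)$, it is

$$P\{W(t)>s\}=\frac{2}{Z(t)}\,e^{-\nu/5}+\frac{\varepsilon}{Z(t)^2}\,e^{-2\nu/5}\cos\Bigl(2\pi t-\frac\nu5\Bigr).$$

## 8 Conclusion

The series of [14] terminates exactly when a finite exponential sum $1-F$ vanishes to order $m$ along the rate path. With exponential service this condition survives small changes in the coefficients. As a result, every queue with continuous rates is a uniform limit of queues whose queue length and waiting time distributions are finite sums. With more service phases, the condition forces three lines of characteristic roots, unless the rates are proportional.

We excluded these lines for $m\ge4$, and for $m=2,3$ when $k=1$ or one of $\bar\lambda/\pi,\bar\mu/\pi$ is transcendental. We have not decided the remaining case, in which $m\in\{2,3\}$, $k\ge2$, and both mean rates lie in the countable set of algebraic multiples of $\pi$. Any terminating example with non-proportional rates there would have to satisfy (16), (L1) and (L2).
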